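# A Sharp Regularization Threshold for a Single ReLU Neuron, and Why the Norm Should Be Squared

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected loss $E$ of a bias-free ReLU neuron with teacher $w^*$ and regularization term $\frac\lambda2\|w\|^q$, where $\|\cdot\|$ is an arbitrary norm. We measure the strength of the regularization by $\tau=E(w^*)/E(0)$. For $q=2$ and Gaussian inputs with any covariance, we find an explicit constant $\tau_*\approx3.70$ below which the global minimizer is the only nonzero stationary point. Gradient flow reaches it with probability tending to one as the random initialization shrinks. The constant is optimal for every norm in every dimension $d\ge2$. Just above it, squared $\ell_1$ regularization can send the flow to a wrong minimum with probability tending to one. The exponent $2$ is critical. For $q\geq2$ an absolute threshold exists even for log-concave inputs. For $q<2$, an arbitrarily small $\tau$ can trap almost half of the initializations at nearly the loss of the zero predictor.

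## 1 Introduction

A convex regularization term cannot create bad local minima in a convex loss. For a non-convex loss there is no such guarantee, even when the loss itself has no bad minima. The simplest neural network of this kind is a single ReLU neuron.

Without regularization, Tian [2] proved convergence to the teacher with probability nearly $1/2$ for standard Gaussian inputs. Yehudai and Shamir [3] showed that the teacher is the only nonzero stationary point for a large class of distributions, and obtained convergence with high probability for spherically symmetric ones. Their stationarity argument uses the fact that the student fits the teacher exactly at the optimum, which regularization destroys.

Theorem 5 of Kong [1] extends Tian's result to the regularization terms $\|w\|_2^2$ and $\|w\|_1^2$. It assumes standard Gaussian inputs and a sufficiently small $\lambda$, and its probability bound stays below $1/2$. Theorem 3.1 of Soltanolkotabi [4] allows any regularizer, but as a constraint tuned exactly to the teacher, so the fit is again exact. The landscape results in [5] need a smooth activation. Those in [6] bound the error at stationary points under label noise, and those in [7] concern wide networks. To our knowledge, it has not been determined how much regularization one ReLU neuron can tolerate.

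An unusual feature of [1] is that the $\ell_1$ norm is *squared*. In linear regression this only reparametrizes the regularization path. In this paper we ask: **does the square matter for a ReLU, and how much regularization does it allow?**

Let $\tau$ be the teacher's penalty divided by the loss of the zero predictor. For the term $\|w\|^q$, the answer is the same for all norms and all dimensions $d\ge2$.

- For $q=2$ and Gaussian inputs, there is no spurious stationary point if $\tau<\tau_*$, and this constant cannot be increased (Theorems 1 and 3).
- For all $q\ge2$, a positive absolute constant works for every centered log-concave distribution (Theorem 4).
- For $1\le q<2$, no positive constant works, even for Gaussian inputs (Theorem 5).

Theorems 6 and 7 give the consequences for random initialization and for finite samples. The main step is to compare a squared norm with the square of one of its supporting linear functionals. This reduces every norm and every covariance to one problem in the plane.

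## 2 Preliminary

Let $d\ge2$, $w^*\ne0$, $\lambda>0$, $q\ge1$ and $\sigma(t)=\max(t,0)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the regularizing norm. The loss and the strength of the regularization are

$$E(w)=\frac12\,\mathbb E\big(\sigma(x^\top w)-\sigma(x^\top w^*)\big)^2+\frac\lambda2\|w\|^q,\qquad \tau=\frac{E(w^*)}{E(0)}.\tag{1}$$

Except in Theorem 4, $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Writing $|w|_\Sigma^2=w^\top\Sigma w$, we then have $\tau=2\lambda\|w^*\|^q/|w^*|_\Sigma^2$.

A *stationary point* is a point $w\neq0$ with $0\in\partial E(w)$. If $q>1$, then $E(tw^*)<E(0)$ for small $t>0$, so every global minimizer is a stationary point.

As in [1], we study the expected dynamics in continuous time, $\dot w\in-\partial E(w)$. (Equations (5) and (6) of [1] carry the opposite sign on the regularization term. We use the descent sign.) Away from the origin, $E$ is a convex function plus a $C^2$ function. Hence the solution is locally unique and satisfies $\frac{d}{dt}E=-|\dot w|^2$ almost everywhere [8]. A random initial point is uniform in the ball $\mathcal B_0(r)=\{|w|\le r\}$.

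Put $v=\Sigma^{1/2}w/|w^*|_\Sigma$, so that the teacher becomes a unit vector $e$. Let $\theta$ be the angle between $v$ and $e$, and set

$$\phi=\pi-\theta,\qquad k(\theta)=\sin\theta+\phi\cos\theta=\int_0^\phi t\sin t\,dt .$$

Then $k'=-\phi\sin\theta$ and $k+k''=2\sin\theta$. The arc-cosine formula [9] gives $E=E(0)(1+2F)$, where

$$F(v)=\tfrac12|v|^2-h(v)+\tfrac12s(v)^q,\qquad h(v)=\frac{|v|\,k(\theta)}{\pi},\tag{2}$$

and $s$ is a norm with $s(e)^q=\tau$. Note that $0\le h(v)\le|v|$.

Let $u=v/|v|$ and write $e=\cos\theta\,u+\sin\theta\,n$ with a unit vector $n\perp u$. The derivatives of $h$ are known [2, 10]:

$$\nabla h=\frac{\phi}{\pi}e+\mu v,\qquad \nabla^2h=\mu\,(I-uu^\top+nn^\top),\qquad \mu=\frac{\sin\theta}{\pi|v|}.\tag{3}$$

Now we define the threshold. For $0<\theta<\pi$ let

$$p=\frac{\phi\sin\theta}{k},\qquad a=\cos\theta+p\sin\theta,\qquad b=p\sin\theta,\qquad J_\theta(y)=\frac{(ay+b)^2}{y}.$$

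Let $z=z(\theta)$ be the unique positive root of

$$\frac1{1+z}+\frac{p^2}{z}=\frac{2p}{\phi}.\tag{4}$$

This is a quadratic equation, so $T(\theta)=J_\theta(z(\theta))$ is an elementary function. The threshold is

$$\tau_*=\inf_{0<\theta<\pi}T(\theta).\tag{5}$$

Numerically $\tau_*\approx3.70$. The proofs use only definition (5) and Lemma 1.

## 3 Theoretical Analysis

We first solve the problem for the rank-one losses

$$F_g(v)=\tfrac12|v|^2-h(v)+\tfrac12(g^\top v)^2,\qquad g\in\mathbb R^d.$$

Sections 3.2 and 3.3 transfer the solution to all squared norms. Section 3.4 treats the other exponents.

### 3.1 Preparation

**Lemma 1**: The following statements hold.

(i) If $\theta\ge1$, then $J_\theta(y)>3.9$ for all $y>0$.

(ii) If $\theta\le1$, then $z(\theta)>1.64$ and $J_\theta$ is increasing on $[1,\infty)$.

(iii) $3.25<\tau_*<3.71$. If $T(\theta)<3.71$, then $p(1+1/z)<1$.

*Proof*: We have $a=(\phi+\sin\theta\cos\theta)/k$, and direct calculation gives

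$$p'=\frac{\phi^2-\sin^2\theta}{k^2}>0,\qquad a-1=\frac{(\phi-\sin\theta)(1-\cos\theta)}{k}\ge0,$$

$$a'=\frac{\sin\theta}{k^2}\big(\phi^2-\phi\sin\theta\cos\theta-2\sin^2\theta\big).$$

For $\theta\le\pi/2$ we have $\cos\theta\le\phi-\pi/2$, so the last bracket is at least $\pi^2/4-2>0$. Thus $a$ and $b$ increase on $(0,\pi/2]$. For $\theta\ge\pi/2$ we have $k\le\frac12\phi^2\sin\phi$, so $b\ge2\sin\phi/\phi>1$. Since $J_\theta\ge4ab$ and $4a(1)b(1)>3.9$ (Table 1 in Section 4), statement (i) follows.

The AM–GM inequality applied to (4) gives $z(1+z)\ge\phi^2$, so $z>\phi-\frac12$. Also, $J_\theta(y)$ increases for $y\ge b/a$, and $b/a<1$ when $\theta\le1$. This proves (ii).

Rewrite (4) as $\frac1{p(1+z)}+\frac pz=\frac2\phi$. On $(0,0.8]$ we have $p^2<0.52<z/(1+z)$, so the left side has negative partial derivatives in both $p$ and $z$. Since $p$ and $2/\phi$ increase, $z$ decreases there. Hence $T\ge J_{\theta_1}(z(\theta_2))$ on any interval $[\theta_1,\theta_2]\subset(0,0.8]$. We also have $T\ge z(0.4)$ on $(0,0.4]$ and $T\ge J_{0.8}(1.64)$ on $[0.8,1]$. Table 1 now gives these lower bounds.

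| Interval | $(0,.4]$ | $[.4,.5]$ | $[.5,.6]$ | $[.6,.74]$ | $[.74,.8]$ | $[.8,1]$ |
|---|---|---|---|---|---|---|
| $T\ge$ | 3.39 | 3.40 | 3.29 | 3.29 | 3.84 | 3.80 |

Together with (i) and $T(0.57)<3.71$, they prove the bounds on $\tau_*$. They also show that $T(\theta)<3.71$ forces $\theta<0.74$. On $(0,0.74]$ the function $p(1+1/z)$ is increasing, and its value at $0.74$ is below $0.992$. $\Box$

Consider a plane containing $e$ and $g$. Let $u(t)$ be its unit vector at signed angle $t\in(-\pi,\pi)$ from $e$, and let $m(t)^2=1+(g^\top u(t))^2$. On the ray through $u(t)$, the function $F_g$ is a quadratic in the radius. It is minimized at

$$\bar\rho(t)=\frac{k(|t|)}{\pi m(t)^2},\quad\text{with value }-\frac{\exp(2\Phi(t))}{2\pi^2},\qquad \Phi(t)=\log\frac{k(|t|)}{m(t)}.\tag{6}$$

The ray through $-e$ contains no stationary point, because $h=0$ on it. So the stationary points in the plane correspond to the zeros of $\Phi'$. The Hessian within the plane is positive definite at such a point exactly when $\Phi''<0$.

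**Lemma 2**: Let $\theta=|t|>0$, $\gamma_1=g^\top u$, $\gamma_2=g^\top n$ and $y=\gamma_1^2$. Then $\Phi'(t)=0$ if and only if $\gamma_1\gamma_2=p(1+y)$. In that case

$$(g^\top e)^2=J_\theta(y),\qquad \operatorname{sign}\Phi''(t)=\operatorname{sign}\big(y-z(\theta)\big).\tag{7}$$

If moreover $(g^\top e)^2<3.71$, then $\theta<1$ and $\mu<1$ at the stationary point.

*Proof*: By reflection take $t=\theta$. Then $u'=-n$ and $\Phi'=-p+\gamma_1\gamma_2/(1+y)$. At a zero we have $y>0$ and

$$g^\top e=\gamma_1\cos\theta+\gamma_2\sin\theta=(ay+b)/\gamma_1 .$$

We also have $k'/k=m'/m$ there. The identity $m+m''=(1+|g|^2)/m^3$ therefore gives

$$\Phi''=\frac{k+k''}{k}-\frac{1+|g|^2}{m^4}=\frac{2p}{\phi}-\frac1{1+y}-\frac{p^2}{y}.\tag{8}$$

Comparing with (4) proves (7).

If $(g^\top e)^2<3.71$, then $\theta<1$ by Lemma 1(i). By (6), $\mu=(1+y)\sin\theta/k$. Thus $\mu\ge1$ would mean $y\ge\phi\cot\theta>1$, and Lemma 1(ii) would give

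$$J_\theta(y)\ge J_\theta(\phi\cot\theta)=\frac{\phi}{\sin\theta\cos\theta}\ge2\phi>4 .$$

This is a contradiction. $\Box$

**Lemma 3**: If $(g^\top e)^2<\tau_*$, then $F_g$ has exactly one stationary point. It is the global minimizer, it lies in $\operatorname{span}(e,g)$, and the Hessian there is positive definite.

*Proof*: By (3), a stationary point satisfies

$$(1-\mu)v+(g^\top v)g=\frac\phi\pi e,\qquad\phi>0.\tag{9}$$

So $v,e,g$ lie in a common plane. Lemma 2 gives $\mu<1$ if $\theta>0$, and $\mu=0$ if $\theta=0$. Then (9) shows that $v\in\operatorname{span}(e,g)$. Hence all stationary points lie in one fixed plane.

Consider a zero $t\neq0$ of $\Phi'$ in that plane. If $y\ge z(\theta)$, then $(g^\top e)^2=J_\theta(y)\ge T(\theta)\ge\tau_*$, which is excluded. So $\Phi''(t)<0$. If $t=0$ is a zero, the first expression in (8) is also negative. Every zero of $\Phi'$ is thus a strict local maximum, and so there is at most one.

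A global minimizer exists and is nonzero, so it is this stationary point. The Hessian is block diagonal. It is positive definite on the plane and equals $(1-\mu)I$ on the orthogonal complement. $\Box$

### 3.2 Squared Norms below the Threshold

**Theorem 1**: Let $q=2$ and $\tau<\tau_*$. For every norm and every $\Sigma$, the loss $E$ has exactly one stationary point $\hat w$, and it is the global minimizer.

*Proof*: Every $g\in\partial s(v)$ satisfies $g^\top v=s(v)$ and $|g^\top v'|\le s(v')$ for all $v'$. Every $\xi\in\partial F(v)$ has the form $v-\nabla h(v)+s(v)g$ for such a $g$. For this $g$,

$$F_g\le F,\qquad F_g(v)=F(v),\qquad \nabla F_g(v)=\xi,\qquad (g^\top e)^2\le\tau.\tag{10}$$

If $v$ is stationary, take $\xi=0$. By Lemma 3, $F(v')\ge F_g(v')>F_g(v)=F(v)$ for all $v'\ne v$. $\Box$

The same comparison has a quantitative form. Its constant does not depend on the dimension, the covariance or the norm. Let $\hat v$ be the point corresponding to $\hat w$.

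**Theorem 2**: For every $\bar\tau<\tau_*$ and $\delta>0$ there is $K=K(\bar\tau,\delta)$ with the following property. If $q=2$, $\tau\le\bar\tau$, $F(v)\le-\delta$ and $\xi\in\partial F(v)$, then

$$F(v)-F(\hat v)\le K|\xi|^2,\qquad |v-\hat v|\le2K|\xi|.\tag{11}$$

*Proof*: By (10), it suffices to prove the first inequality for $F_g$ and its own minimum, where $(g^\top e)^2\le\bar\tau$. Only $\operatorname{span}(v,e,g)$ is involved, so we may take $d=3$.

Suppose no $K$ works. Then there are such vectors $g_j$, and points $v_j$ with $F_{g_j}(v_j)\le-\delta$, for which

$$F_{g_j}(v_j)-F_{g_j}(\hat v_j)>j\,|\nabla F_{g_j}(v_j)|^2,\tag{12}$$

where $\hat v_j$ minimizes $F_{g_j}$. Since $F_g(v)\ge\frac12|v|^2-|v|+\frac12(g^\top v)^2$, we get

$$\delta\le|v_j|\le2,\qquad |g_j^\top v_j|\le1,\qquad \nabla F_{g_j}(v_j)\to0 .$$

The same three facts hold for $\hat v_j$. Pass to a subsequence along which $v_j$ and $\hat v_j$ converge and one of the following cases occurs.

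If $g_j\to g$, both limits are stationary for $F_g$. By Lemma 3 they coincide, and $\nabla^2F_g$ is positive definite there.

If $|g_j|\to\infty$ and $g_j/|g_j|\to f$, let $v$ be either limit. Then $f\perp e$ and $f\perp v$, and $\nabla F_0(v)$ is a multiple of $f$. But $\nabla F_0(v)\in\operatorname{span}(e,v)$. So it vanishes, and $v=e$ by Lemma 3. Moreover, $\nabla^2F_{g_j}\succeq\nabla^2F_0$ and $\nabla^2F_0(e)=I$.

In both cases, for large $j$ the functions $F_{g_j}$ are uniformly strongly convex on a fixed ball containing $v_j$ and $\hat v_j$. This contradicts (12).

For the second inequality, run the flow of $F$ from $v$. By the first inequality it converges to $\hat v$, and $-\frac d{dt}\sqrt{F-F(\hat v)}\ge|\dot v|/(2\sqrt K)$. Its length is therefore at most $2\sqrt{K(F(v)-F(\hat v))}\le2K|\xi|$. $\Box$

### 3.3 Squared Norms above the Threshold

**Theorem 3**: Let $q=2$ and $\tau'>\tau_*$.

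(i) For every $d\ge2$ and every norm on $\mathbb R^d$, there are $\Sigma,w^*,\lambda$ with $\tau<\tau'$ such that $E$ has a non-global local minimizer.

(ii) For the $\ell_1$ norm, $d=2$ and $\Sigma=I$, there are $w^*,\lambda$ with $\tau<\tau'$ such that the flow converges to a non-global local minimizer with probability tending to $1$ as $r\to0$.

*Proof*: We may assume $\tau'<3.71$. We first construct a rank-one example.

By Lemma 1 we can choose $\theta$ and $y>z(\theta)$ with $J_\theta(y)<\tau'$ and $p(1+1/y)<1$. Put

$$g=\sqrt y\,u+\frac{p(1+y)}{\sqrt y}\,n .$$

By Lemma 2 we have $\Phi'=0$, $\Phi''>0$ and $\mu<1$ in the direction $u$. By (9), $e$ lies strictly between $g$ and $u$.

From now on, measure angles $\psi$ from $g$. Then $u$ has angle $\psi_0=\arctan(p(1+1/y))<\pi/4$, and $e$ has angle $\alpha_0\in(0,\psi_0)$. Keep $g$ fixed and rotate the teacher to an angle $\alpha\in[\alpha_0,\psi_0]$. This can only decrease $(g^\top e)^2$. The function in (6) becomes $\Phi_\alpha(\psi)$, with

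$$\Phi_\alpha'(\psi)=M(\psi)-p(\psi-\alpha),\qquad M(\psi)=\frac{|g|^2\sin\psi\cos\psi}{1+|g|^2\cos^2\psi}.$$

Here $p$ is extended to an odd increasing $C^1$ diffeomorphism from $(-\pi,\pi)$ onto $\mathbb R$. So $\Phi'_\alpha(\psi)$ has the sign of $\alpha-G(\psi)$, where

$$G(\psi)=\psi-p^{-1}(M(\psi)).$$

At a zero of $\Phi_\alpha'$, the sign of $\Phi''_\alpha$ is that of $-G'$.

We have $G(0)=0$, $G(\psi_0)=\alpha_0$ and $G'(\psi_0)<0$. Hence the maximum $\bar\alpha$ of $G$ on $[0,\psi_0]$ lies in $(\alpha_0,\psi_0)$ and is attained at some $\bar\psi<\psi_0$. The function $\Phi_{\bar\alpha}$ is nondecreasing on $[0,\psi_0]$ and strictly increasing near $\psi_0$. Therefore, for $\alpha$ slightly below $\bar\alpha$,

$$\max_{[0,\bar\psi]}\Phi_\alpha<\Phi_\alpha(\psi_0).\tag{13}$$

By Sard's theorem we can fix such an $\alpha$ that is a regular value of $G$. Let $\psi_1$ be the first positive solution of $G=\alpha$. Then $\alpha<\psi_1<\bar\psi$, $\Phi_\alpha'>0$ on $[0,\psi_1)$, and $\Phi_\alpha''(\psi_1)<0$.

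For $i=0,1$, let $v^{(i)}$ be the point with angle $\psi_i$ and radius $\bar\rho(\psi_i)$. The point $v^{(1)}$ is stationary for $F_g$. Its Hessian is positive definite in any dimension, since $\mu<1$ by Lemma 2. By (13), $F_g(v^{(0)})<F_g(v^{(1)})$.

(i) Choose $f$ with $\|f\|=1$ and let $W=fg^\top+\omega I$, which is invertible for small $\omega>0$. Take $\Sigma=(WW^\top)^{-1}$, $w^*=We$ and $\lambda=1/2$. In the coordinates $w=Wv$, the loss has the form (2) with $s(v)=\|Wv\|$. As $\omega\to0$, we have $F\to F_g$ locally uniformly and $\tau\to(g^\top e)^2<\tau'$. So for small $\omega$, the minimum of $F$ over a small fixed ball around $v^{(1)}$ is attained in its interior and exceeds $F(v^{(0)})$.

(ii) Rotate the plane so that $g$ points along $(1,1)$, and take $w^*=e$ and $\lambda=|g|^2/4$. Then $F=F_g$ on the quadrant $|\psi|<\pi/4$, which contains $e$, $v^{(0)}$ and $v^{(1)}$. So $\tau<\tau'$, and $v^{(1)}$ is a non-global local minimizer. After a constant change of speed, the flow on this quadrant is, in polar coordinates,

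$$\dot\rho=m^2\big(\bar\rho(\psi)-\rho\big),\qquad \dot\psi=m^2\Big(M(\psi)-\frac{\bar\rho(\psi)}{\rho}\,p(\psi-\alpha)\Big).$$

The function $\bar\rho=\exp(\Phi_\alpha)/(\pi m)$ is strictly increasing on $[0,\psi_1]$. For $0<\rho_0<\bar\rho(0)$, consider

$$\Omega=\{0\le\psi\le\psi_1,\ \rho_0\le\rho\le\bar\rho(\psi_1)\}.$$

The field points strictly inward on all four sides, except at the corner $v^{(1)}$, where it vanishes. So $\Omega$ is forward invariant. Its only stationary point is $v^{(1)}$, and hence every trajectory in $\Omega$ converges to $v^{(1)}$.

It remains to show that small initial points enter such a set. Start from $\epsilon u_0$, where $u_0\ne-e$ is a unit vector. The rescaled path $V(t)=v(\epsilon t)/\epsilon$ solves $\dot V=\nabla h(V)+O(\epsilon|V|)$. For the limiting equation $\dot V=\nabla h(V)$,

$$1\le|V|\le1+t,\qquad\dot\theta=-\frac{\phi\sin\theta}{\pi|V|}.$$

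Thus $\theta\to0$, and at some finite time the angle $\psi$ lies in $(0,\psi_1)$. By Grönwall's inequality the same holds for all small $\epsilon$. At that time $|v|=O(\epsilon)$, so $v\in\Omega$ for a suitable $\rho_0$. Dominated convergence over the initial point finishes the proof. $\Box$

### 3.4 The Other Exponents

The next two theorems show that a uniform threshold exists exactly when $q\ge2$. The positive half does not need Gaussian inputs.

We use two known facts [11, 12]. Marginals of an isotropic log-concave law are isotropic and log-concave. In dimension at most three, such a law has a density between $c\,\mathbf 1\{|x|\le c\}$ and $C\exp(-c|x|)$. Here and in the next proof, $c$ and $C$ are positive absolute constants. The lower bound on a wedge used below is the idea of Theorem 4.2 in [3].

**Theorem 4**: There is an absolute constant $\tau_0>0$ with the following property. Let $x$ be centered and log-concave with nonsingular covariance, let $q\ge2$, and let $\tau\le\tau_0$. Then, for every norm, the global minimizer is the only stationary point of $E$.

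*Proof*: After a linear change of variables and a rescaling, $x$ is isotropic, the teacher $e$ is a unit vector, and the loss is $L(v)+\frac1qs(v)^q$. Here $L$ is the square loss and $s$ is a norm with $\frac1qs(e)^q=\tau L(0)\le\tau$.

Let $v$ be stationary. Put $U=x^\top v$ and $Z=x^\top e$. For some $g\in\partial s(v)$,

$$\mathbb E\big[(U-\sigma(Z))\,x;\ U>0\big]+s(v)^{q-1}g=0 .$$

Let $\mathcal W=\{U>0,Z>0\}$ and $H=\mathbb E[UZ;\mathcal W]$. Taking inner products with $v$, $e$ and $v-e$ gives

$$\mathbb E\,\sigma(U)^2+s(v)^q=H,\qquad \mathbb E[Z^2;\mathcal W]\le H+s(v)^{q-1}s(e),\qquad \mathbb E[(U-Z)^2;\mathcal W]\le\tau.\tag{14}$$

The last inequality uses the convexity of $s^q/q$, and the fact that $U(U-Z)\ge0$ when $U>0\ge Z$.

In a plane containing $v$ and $e$, the set $\mathcal W$ is a wedge of opening $\phi$. On it, both $U/|v|$ and $Z$ are at most $\phi$ times the length of the projection of $x$. The integral of $\cos^2$ over an interval of length $\phi$ is at least $c\phi^3$. So the density bounds give, for every $\ell$ in the plane,

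$$H\le C|v|\phi^3,\qquad \mathbb E[(x^\top\ell)^2;\mathcal W]\ge c\phi^3|\ell|^2,\qquad\mathbb E\,\sigma(U)^2\ge c|v|^2.$$

The first relation in (14) now yields $0<|v|\le C\phi^3$ and $s(v)^q\le H\le C\phi^6$. Dividing the second by $\phi^3$ and using $q^{1/q}\le2$, we get

$$c\le C\phi^3+C\phi^{\,3-6/q}\,\tau^{1/q}.\tag{15}$$

Because $q\ge2$, the right side is at most $C\max(\phi,\tau)^{1/2}$ when $\phi,\tau\le1$. For small $\tau_0$ this forces $\phi\ge c$. The third relation in (14) then gives $|v-e|\le C\sqrt\tau$.

Let $v'$ be another stationary point, and put $U'=x^\top v'$ and $\Delta=v-v'$. We have

$$\Delta^\top(\nabla L(v)-\nabla L(v'))=\mathbb E[(\sigma(U)-\sigma(U'))(U-U')]-\mathbb E\big[\sigma(Z)|U-U'|;\ UU'<0\big].$$

The first term is at least $c|\Delta|^2$, by the wedge bound on $\{U>0,U'>0\}$. The event $UU'<0$ is a double wedge of opening at most $C|\Delta|$, and on it $\sigma(Z)\le|Z-U|+|Z-U'|$. By the density bound on $\operatorname{span}(e,v,v')$, the second term is at most $C\sqrt\tau|\Delta|^2$.

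For small $\tau_0$ the left side is therefore at least $\frac c2|\Delta|^2$. It is also at most $0$, since both points are stationary and the regularization term is convex. Hence $v=v'$. $\Box$

The exponent of $\phi$ in the last term of (15) changes sign at $q=2$. The next theorem shows that the conclusion itself fails below that value.

**Theorem 5**: Let $1\le q<2$ and $\varepsilon\in(0,1/2)$. For every $d\geq2$ and every norm, there are $\Sigma,w^*,\lambda$ with $\tau<\varepsilon$ such that $E$ has a nonzero local minimizer of value at least $(1-\varepsilon)E(0)$. For all small $r$, with probability at least $\frac12-\varepsilon$, the loss along the flow never drops below $(1-\varepsilon)E(0)$.

*Proof*: Write $v=(v_1,v_\perp)$ and fix a unit vector $f\in\mathbb R^{d-1}$. Take

$$e=(\cos\beta,\ \sin\beta\,f),\quad W=\operatorname{diag}(\omega,1,\dots,1),\quad \Sigma=W^{-2},\quad w^*=We,\quad\lambda=\Lambda\beta^{6-4q}.$$

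We choose $\Lambda$ large, then $\beta$ small, then $\omega$ small. In the coordinates $w=Wv$ we have $F=\frac12|v|^2-h+\lambda\|Wv\|^q$. As $\omega\to0$,

$$\tau=2\lambda\|We\|^q\to2\Lambda\beta^{6-4q}\sin^q\!\beta\,\|(0,f)\|^q=O(\Lambda\beta^{6-3q}).$$

This is below $\varepsilon$ for small $\beta$, because $q<2$.

Let $y_0=1/(3\pi)$. Let $Q$ be the set of points $v=(-\beta^3y,\beta^4\zeta)$ with $|y-y_0|\le y_0/2$ and $|\zeta|\le1$. On $Q$ we have $\phi=\beta|f+\zeta/y|+o(\beta)$, and $k=\phi^3/3+O(\phi^5)$. Letting $\omega\to0$ and then $\beta\to0$ gives, uniformly in $(y,\zeta)$,

$$\beta^{-6}F\to\tfrac12y^2-y_0\,y\,|f+\zeta/y|^3+\Lambda\|(0,\zeta)\|^q.\tag{16}$$

At $\zeta=0$ the limit is $\frac12(y-y_0)^2-\frac12y_0^2$. Let $\bar v$ be the point with $(y,\zeta)=(3y_0/4,0)$. The limit is smaller there than on a neighborhood of the two boundary points with $\zeta=0$. For large $\Lambda$, it is also smaller than on the rest of the boundary. So we can arrange

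$$F(\bar v)<\min_{\partial Q}F,\qquad \min_QF\ge-\varepsilon/2,$$

with a gap in the first inequality that is uniform for small $\omega$. The minimizer of $F$ over $Q$ is the required local minimizer. A trajectory that enters $Q'=Q\cap\{F<\min_{\partial Q}F\}$ never leaves it.

On the negative first axis,

$$\partial_1\big(\tfrac12|v|^2-h\big)=k(\pi-\beta)/\pi-|v_1|,\qquad k(\pi-\beta)/\pi=y_0\beta^3(1+o(1))>|\bar v_1|.$$

The regularization term contributes $O(\omega)$ to $\partial_1F$, and $\nabla h$ depends only on the direction. Hence there are $\eta,\kappa>0$, independent of small $\omega$, such that $\partial_1F\ge\kappa$ on the truncated cone

$$\mathcal C=\{\bar v_1\le v_1<0,\ |v_\perp|\le\eta|v_1|\},$$

and such that the base of $\mathcal C$ lies in $Q'$.

The flow is $\dot v\in-\frac12W^{-2}\partial F(v)$. On $\mathcal C$ we have $\dot v_1\le-\kappa/(2\omega^2)$, while $|\dot v_\perp|$ is bounded independently of $\omega$. So for small $\omega$, every trajectory starting in $\mathcal C$ reaches the base and is trapped.

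Finally, let $r\le\omega|\bar v_1|$. The initial point lies in $W\mathcal C$ whenever $w_1<0$ and $\omega|w_\perp|\le\eta|w_1|$. This event has probability tending to $1/2$ as $\omega\to0$. $\Box$

### 3.5 The Final Result

We return to squared norms and Gaussian inputs. The device of initializing below the loss of the zero predictor is taken from [13].

**Theorem 6**: Let $q=2$ and $\tau<\tau_*$. For every norm and every $\Sigma$, the flow converges exponentially to $\hat w$ from every $w^0$ with $E(w^0)<E(0)$. For $w^0$ uniform in $\mathcal B_0(r)$, this condition holds with probability tending to $1$ as $r\to0$.

Suppose further that $\Sigma=I$ and $\|w\|^2\le B|w|^2$, as holds with $B=1$ for $\ell_2$ and $B=d$ for $\ell_1$. Then for $0<\varepsilon<1$ the probability is at least

$$1-\tfrac12\varepsilon^{(d-1)/3}\qquad\text{whenever}\qquad r\le\frac{2\varepsilon|w^*|}{3\pi(1+2\lambda B)}.$$

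*Proof*: The trajectory stays in a compact set $\{F\le-\delta\}$ that avoids the origin. By Theorem 2,

$$\frac d{dt}E\le-\frac{\lambda_{\min}(\Sigma)}{2K}\big(E-E(\hat w)\big).$$

The proof of that theorem also gives $|v-\hat v|^2\le4K(F(v)-F(\hat v))$. Hence $w\to\hat w$ exponentially.

In every direction other than $-e$ we have $F<0$ at small radius. This gives the limit as $r\to0$.

For the explicit bound, note that

$$F(v)\le\tfrac12(1+2\lambda B)|v|^2-\frac{|v|k}{\pi}\le\frac{|v|}{\pi}\Big(\frac\varepsilon3-k\Big).$$

We have $k\ge\frac13\sin^3\phi$ for $\phi\le\pi/2$, and $k\ge1$ otherwise. So $F(v)<0$ outside the cap $\phi\le\arcsin\varepsilon^{1/3}$. The measure of this cap is proportional to $\int_0^{\varepsilon^{1/3}}t^{d-2}(1-t^2)^{-1/2}dt$. Rescaling $t$ shows that it is at most $\varepsilon^{(d-1)/3}$ times the measure of a hemisphere. $\Box$

Let $E_N$ be the loss (1) with the expectation replaced by an average over $N$ independent samples. In its stationarity condition we allow any value in $[0,1]$ for $\sigma'(0)$. For nonsmooth losses, a good expected landscape need not carry over to the sample [14]. Here it does control where the stationary points lie.

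**Theorem 7**: Fix $\bar\tau<\tau_*$ and $\delta>0$. There is $C=C(\bar\tau,\delta)$ such that, if $N\ge Cd$, the following holds with probability at least $1-2\exp(-d)$, simultaneously for all squared norms, teachers and $\lambda$ with $\tau\le\bar\tau$. Every stationary point $w$ of $E_N$ with $E_N(w)\le(1-\delta)E_N(0)$ satisfies

$$|w-\hat w|_\Sigma\le C\,|w^*|_\Sigma\sqrt{d/N}\,\log(N/d).$$

*Proof*: We may take $\Sigma=I$ and $w^*=e$. Write $\mathbb E_N$ for the sample average. Let $S$ range over intersections of at most two open or closed half-spaces, and $\ell$ over unit vectors.

The sets $S\cap\{(\ell^\top x)^2>t\}$ form a class of VC dimension $O(d)$. By the VC inequality and Gaussian covariance concentration [15], two things hold with the stated probability. The empirical measure of each such set is within $O(\sqrt{d/N})$ of its probability, and $\|\mathbb E_Nxx^\top-I\|_{\rm op}=O(\sqrt{d/N})$.

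Put $t_0=4\log(N/d)$. Integrating over $t\le t_0$ bounds the deviation of $\min((\ell^\top x)^2,t_0)\mathbf 1_S$ by $O(t_0\sqrt{d/N})$. Take $S=\mathbb R^d$ and subtract from the covariance bound. With the Gaussian tail bound, this shows that $((\ell^\top x)^2-t_0)_+$ has empirical and true means of at most the same order. Hence, for all $S$,

$$\big\|(\mathbb E_N-\mathbb E)[xx^\top;S]\big\|_{\rm op}\le\epsilon=O\big(\sqrt{d/N}\log(N/d)\big).$$

It follows that $|E_N(v)-E(v)|\le\epsilon(1+|v|)^2$.

A gradient of the empirical square loss has the form $H_1v-H_2e$. In the positive semidefinite order, $H_1$ lies between the matrices $\mathbb E_N[xx^\top;S]$ for the open and closed versions of $S=\{x^\top v>0\}$. The same is true of $H_2$ with $S=\{x^\top v>0,\,x^\top e>0\}$. So the gradient error is at most $\epsilon(1+|v|)$.

For $\epsilon$ small in terms of $\delta$, the hypotheses now give $|v|\le3$, $F(v)\le-\delta/4$, and some $\xi\in\partial F(v)$ with $|\xi|\le8\epsilon$. Theorem 2 completes the proof. $\Box$

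## 4 Numerical Results and Analysis

Table 1 lists the values used in Lemma 1. They are rounded evaluations of the formulas in Section 2, and no simulation is involved.

**Table 1**: The functions that define the threshold.

| $\theta$ | $p$ | $a$ | $b$ | $z$ | $T$ |
|---|---|---|---|---|---|
| 0.40 | 0.3663 | 1.0637 | 0.1426 | 3.3924 | 4.148 |
| 0.50 | 0.4527 | 1.0946 | 0.2170 | 2.7343 | 3.768 |
| 0.57 | 0.5131 | 1.1188 | 0.2769 | 2.4365 | 3.701 |
| 0.60 | 0.5390 | 1.1297 | 0.3044 | 2.3358 | 3.708 |
| 0.74 | 0.6616 | 1.1846 | 0.4461 | 2.0056 | 3.970 |
| 0.80 | 0.7152 | 1.2097 | 0.5130 | 1.9123 | 4.177 |
| 1.00 | 0.9017 | 1.2990 | 0.7587 | 1.7158 | 5.202 |

We make four observations.

(i) For $\Sigma=I$, squared $\ell_1$ regularization and a teacher with $j$ nonzero entries, $\tau\le2\lambda j$. So $\lambda\le1.6/j$ suffices in every dimension. For the teacher $(1,1)$ in the phase diagrams of [1], this covers the value $\lambda=0.5$ that [1] names as a goal for future work.

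(ii) Numerically, $T$ is smallest near $\theta=0.57$. The corresponding borderline $\ell_1$ instance has $\lambda\approx0.93$ and $w^*$ approximately proportional to $(1.12,1)$. So failure for $\ell_1$ begins at ordinary parameter values.

(iii) The threshold is sharp as a uniform guarantee, and particular instances can tolerate more. For $\Sigma=I$ and $\|w\|_2^2$, rescaling reduces $F$ to $F_0$, and the only stationary point is $w^*/(1+2\lambda)$ for every $\lambda$. The examples in Theorems 3(i) and 5 use ill-conditioned covariances.

(iv) The role of the exponent is consistent with the usual equivalence of regularization paths. A stationary point for one exponent is stationary for another after $\lambda$ is changed. However, the new $\lambda$ depends on the norm of the point, so different stationary points coexist at a fixed $\lambda$.

## 5 Conclusion and Future Work

For a single ReLU neuron with Gaussian inputs, every squared norm is safe as long as the teacher's penalty is less than $\tau_*$ times the loss of the zero predictor. No norm admits a larger constant. Squaring is necessary for a guarantee of this kind: a threshold that is uniform over covariances exists for $q\ge2$ and does not exist for $q<2$.

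We have not decided the boundary case $\tau=\tau_*$, nor found the best constants for $q>2$ or for log-concave inputs. Theorem 7 locates the empirical stationary points of low loss but does not claim that there is only one. The comparison (10) uses nothing about the ReLU, so it may also give sharp thresholds for other activation functions.
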